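# Cuts in Noisy Constraint Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise clustering constraints form a graph. Freund, Pelleg and Richter showed that, under noise, a modest random sample of them connects all the data, so that every cut contains a must-link constraint. We determine how well filled the cuts are. After γ times the number of samples needed for connectedness, the smallest and largest ratios of observed to expected cut size converge to the two roots of a ln a − a + 1 = 1/γ. This law holds for every ground truth, noise pattern and sampling distribution, under one condition that is also necessary. It gives Karger's cut sampling theorem its exact constant on each such graph. The same method gives the sharp threshold for recovering two clusters from noisy constraints on an arbitrary graph.

## 1 Introduction

A clustering algorithm can be guided by *must-link* (ML) and *cannot-link* (CL) constraints on pairs of points [2]. The ML constraints are often closed under transitivity before use. A single wrong constraint can then merge two clusters.

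Freund, Pelleg and Richter [1] quantified this danger. They take n points in k equal clusters, with k large and n ≫ k², and invert each pair's type with probability ε = Θ(ln k/k). Their Theorem 2.3 says that Ω(kn ln n) uniformly sampled pairs make the observed ML graph connected with high probability.

Sharp connectivity thresholds are known for homogeneous random graphs [3] and for kernel and graphon models [4, 5]. For general graphs, Margulis [6] proved that high edge connectivity makes the threshold sharp, and Alon [7] showed that expected cut sizes of order ln n suffice. Karger [8] showed that a sufficiently small disconnection probability is close to the expected number of empty cuts. The closest result to ours is Karger's sampling theorem [9]: expected cut sizes of order ξ⁻² ln n keep all cuts within a factor 1 ± ξ of their means. This is a worst-case sufficient condition, and on a given graph it can be off by an unbounded factor.

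Here we find the exact first-order behavior of the extreme cuts, with matching upper and lower bounds on each instance. It depends on the graph only through its connectivity threshold. The curve is the one familiar from the extreme degrees of G(n,p). Our contribution is that it persists on arbitrary graphs, where the extreme cuts may be large and overlap heavily.

A second contribution concerns recovery. For two clusters and a general constraint graph, the known necessary and sufficient conditions leave a gap [10, 11], which has been closed for special families such as rings and grids [12]. We close it on every graph when the error rates are bounded away from zero.

**Paper organization.** Section 2 proves the law for cuts and evaluates it in the model of [1]. Section 3 treats recovery. Section 4 concludes.

## 2 Noisy edges under arbitrary sampling

Fix the distorted ML graph on n ≥ 3 nodes. It may come from any ground truth and any noise, even dependent or adversarial noise. We draw m pairs independently from an arbitrary distribution π. The *observed graph* contains each ML edge e with multiplicity X_e, the number of times it was drawn. We discard edges with π_e = 0 and assume that the remaining ML graph is connected, since otherwise no sample connects it.

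A *cut* is the set ∂S of edges with exactly one end in a node set S. Sums and extrema over cuts exclude ∅ unless stated otherwise. We write f(C) = Σ_{e∈C} f_e. Define m\*, μ and R^± by

$$\sum_C e^{-m^*\pi(C)}=1,\qquad \mu=m^*\min_C\pi(C),$$

$$R^-=\min_C\frac{X(C)}{m\pi(C)},\qquad R^+=\max_C\frac{X(C)}{m\pi(C)}.$$

Let φ(a) = a ln a − a + 1. Let a₋(γ) < 1 < a₊(γ) be the roots of φ(a) = 1/γ, with a₋(γ) = 0 for γ ≤ 1. Our findings, for μ → ∞, are these.

1. With m = γm\* samples, R⁻ tends to a₋(γ) and R⁺ tends to a₊(γ). The unit m\* is the connectivity threshold.
2. Consequently, for fixed ξ ∈ (0,1), the threshold for all cuts to lie within 1 ± ξ of their means is m\*/φ(1+ξ).
3. In the model of [1] with ε = c ln k/k and k → ∞, we have m\* ∼ kn ln n/(2c ln k).

### 2.1 A word on the tools

We use three published results.

**Tree packing** [13]. Every 2j-edge-connected multigraph has j edge-disjoint spanning trees. By scaling and taking a limit, a graph with weights w and minimum cut κ has a random spanning tree that contains each edge e with probability at most 2w_e/κ.

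**The Klein–Rio inequality** [14]. Let the Y_e be independent. Let U be the maximum of finitely many sums Σ_e f_e(Y_e), each with centered terms in [−1,1] and variance at most V. Then

$$\Pr(|U-EU|\ge x)\le 2\exp\left(-\frac{x^2}{2V+4EU+3x}\right).$$

**Wu's inequality** [15]. Let F be a bounded function of independent Poisson variables with means ν_e. Let D_eF be its change when variable e increases by one. Then, with Ent Z = E[Z ln Z] − EZ ln EZ,

$$\operatorname{Ent}(e^F)\le E\Big[e^F\sum_e\nu_e\,\varphi(e^{D_eF})\Big].$$

Linearizing gives Var F ≤ E Σ_e ν_e(D_eF)².

Several ideas are also borrowed. Describing light cuts through a packed spanning tree is due to Karger [16]. Kaufman, Lovett and Porat [17] bounded list sizes of codes using small approximating families. Truncated second moments are standard for branching random walks, and boosting a weak second moment bound by concentration is due to Frieze [18]. The entropy argument in Lemma 2.5 is in the spirit of Samorodnitsky [19].

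### 2.2 The effect of independent fluctuations on cuts

We first prove a general criterion. In it, Y(C) > 0 means that the cut C has undergone a prescribed large deviation.

**THEOREM 2.1.** *Let the edges of a finite connected multigraph carry independent nonconstant variables Y_e with E[Y_e exp(Y_e)] = 0. Put w_e = −ln E exp(Y_e) > 0 and κ = min_C w(C). Let 0 < δ < 1.*

1. *If Σ_C exp(−(1−δ)w(C)) ≤ 1, then some cut has Y(C) ≥ 0 with probability at most exp(−δκ).*
2. *Suppose Σ_C exp(−(1+δ)w(C)) ≥ 1, all |Y_e| ≤ K, and κ ≥ c₁δ⁻³ ln(2/δ). Then some cut has Y(C) > 0 with probability at least 1 − 2exp(−c₂δ²κ).*

*The constants c₁, c₂ > 0 depend only on K.*

*Proof.* Part 1 follows from Pr(Y(C) ≥ 0) ≤ exp(−w(C)) and the union bound. We prove Part 2 through four lemmas and then combine them.

Put τ = 1+δ and η = (ln κ)/κ. Implied constants depend only on K. By taking c₁ large, we may assume that κ is large and that η/δ³ is as small as we wish.

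The *distance* between edge sets T and T′ is w(T△T′). Balls may be centered at any edge set. The cuts, together with ∅, form a vector space under △.

**LEMMA 2.1.** *Let L ≥ κ, and let D be an edge set with w(D) ≤ L. There is a family of at most exp(75ηL) subsets of D such that, for every cut C of weight at most L (including ∅), the set C∩D is within distance ηL of a member.*

*Proof.* Put α = L/κ ≤ ηL. Take a maximal family of such cuts whose intersections with D are at pairwise distances greater than α. It suffices to bound its size.

The random spanning tree meets each of these cuts in at most 2α edges on average. By Markov's inequality, some tree meets at least half of them in at most 4α edges each. Keep those cuts, and write each as ∂S. List the nodes in depth-first order of the tree. A depth-first tour traverses each tree edge twice, so membership in each S changes at most 8α times along the list.

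Give each node a mass equal to its weighted degree in D. The total mass is at most 2L. Scan the list, adding each node to the current block if the block's mass stays at most 1/16, and otherwise starting a new block. Each block is a single node or has mass at most 1/16. Two consecutive blocks have total mass above 1/16, so there are at most 65L blocks.

The *signature* of S records, for each block, whether its first node lies in S. Two kept sets with the same signature can differ only on blocks inside which one of them changes. There are at most 16α such blocks, and none is a single node. Their cuts therefore differ on D by weight at most α. Hence the kept cuts have distinct signatures.

A signature has at most 8α changes, so the family has size at most

$$4\sum_{i\le 8\alpha}\binom{\lfloor 65L\rfloor}{i}\le 4\kappa^{8\alpha}(1+1/\kappa)^{65L}\le e^{75\eta L}.\qquad\square$$

The next lemma is the key step. It says that cuts are essentially no more crowded around an arbitrary edge set than around ∅.

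**LEMMA 2.2.** *Let 𝒟 be a subspace of the cut space whose nonempty members satisfy Σ exp(−τw(D)) ≤ 1. Then every ball of radius x contains at most exp((τ+O(η))x) members of 𝒟.*

*Proof.* A ball of radius less than κ/2 contains at most one member. By finiteness, there is a least σ ≥ 0 such that every ball, of any radius x, contains at most exp(σx) members. Assume σ > τ, since otherwise we are done. Then equality holds for some ball, with center T and radius x ≥ κ/2. Fix a member C₀ of this ball.

We count ordered pairs (C,C′) of members of the ball according to D = C△C′. Here D ∈ 𝒟 and w(D) ≤ 2x. The sets C△T and C′△T agree outside D and are complementary inside D. Therefore

$$w\big((C\triangle T)\setminus D\big)\le x-w(D)/2.$$

The cut C△C₀ has weight at most 2x. Apply Lemma 2.1 with L = 2x, and translate the resulting family by (C₀△T)∩D. This gives at most exp(150ηx) sets F ⊆ D, one of which is within 2ηx of (C△T)∩D. For that F, the cut C lies in the ball of radius x − w(D)/2 + 2ηx about T△F.

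Since C and D determine the pair, the definition of σ gives

$$e^{2\sigma x}\le e^{150\eta x+\sigma x+2\sigma\eta x}\sum_{D\in\mathcal D,\ w(D)\le2x}e^{-\sigma w(D)/2},$$

where the sum includes ∅. Each term is at most exp(τx − τw(D)), so the sum is at most 2exp(τx). Also ln 2 ≤ 2ηx. Taking logarithms gives σ(1−2η) ≤ τ + 152η. ∎

Now let Λ_e(s) = ln E exp(sY_e). Then Λ_e″(s) is the variance of Y_e under exponential tilting by s. For 0 ≤ s ≤ 4, the tilted laws have densities bounded above and below in terms of K, so these variances are comparable. Since Λ_e′(1) = 0, we have w_e = ∫₀¹ sΛ_e″(s) ds. Thus

$$\Lambda_e''(s)=\Theta(w_e)\quad(0\le s\le4),\qquad |EY_e|=O(w_e).\tag{1}$$

**LEMMA 2.3.** *There are a number L ≥ κ and a family ℱ of nonempty cuts such that:*

- *(a) their weights lie in (L−1, L], and their means EY(C) lie in an interval of length 1;*
- *(b) |ℱ| ≥ exp((τ−O(η))L);*
- *(c) every ball of radius x contains at most 2exp((τ+O(η))x) members of ℱ.*

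*Proof.* Choose a minimal subspace 𝒟 whose nonempty members satisfy Σ exp(−τw(C)) ≥ 1. One exists by hypothesis. Lemma 2.2 applies to a subspace of index two in 𝒟. Since 𝒟 consists of two translates of that subspace, (c) holds for all of 𝒟.

Since Σ_{L≥2} L⁻² < 1, there is an integer L ≥ κ for which the members with weight in (L−1, L] contribute at least L⁻² to the sum. There are at least L⁻²exp(τ(L−1)) such members. By (1), their means lie in O(L) unit intervals. Let ℱ consist of those in the most populated interval. Then (b) follows from ln L ≤ ηL. ∎

**LEMMA 2.4.** *Let U = max_{C∈ℱ} Y(C). For some b = Θ(δ), we have Pr(U ≥ 2bL) ≥ exp(−O(ηL/δ)).*

*Proof.* Let β − 1 be a small constant multiple of δ, and put ℓ_e = βY_e − Λ_e(β). Let Q be the product law that has density exp(ℓ_e) on each edge e.

The function sΛ_e′(s) − Λ_e(s) equals w_e at s = 1 and has derivative sΛ_e″(s). So (1) gives

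$$E_QY_e=\Theta(\delta w_e),\qquad E_Q\ell_e\le(1+\delta/2)w_e.$$

If s is a sufficiently small constant multiple of δ, Taylor's formula now gives

$$\ln E_Qe^{s\ell_e}\le s(1+\delta/2)w_e+O(s^2w_e)\le s\tau w_e.\tag{2}$$

Put ζ = 77η/s, and choose b = Θ(δ) so that E_Q Y(C) ≥ 4bL for all C ∈ ℱ. For C ∈ ℱ, let 𝒩_C be the family given by Lemma 2.1 with D = C. Define the event

$$G_C=\{Y(C)\ge2bL\}\cap\{\ell(F)\le\tau w(F)+\zeta L\text{ for all }F\in\mathcal N_C\}.$$

It depends only on the edges of C. Under Q, the first condition fails with probability O(1/(δ²L)), by Chebyshev's inequality. By (2), the second fails with probability at most exp(75ηL − sζL) ≤ κ⁻². Thus Q(G_C) ≥ 1/2, and

$$Z=\sum_{C\in\mathcal F}e^{\ell(C)}\mathbf 1_{G_C}\quad\text{satisfies}\quad EZ\ge|\mathcal F|/2.$$

To bound EZ², fix C. For each C′ ∈ ℱ, put T = C∩C′ and assign to C′ a set F ∈ 𝒩_C within distance ηL of T. Then

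$$E\big[e^{\ell(C)+\ell(C')}\mathbf 1_{G_C}\big]=E_Q\big[e^{\ell(T)}\mathbf 1_{G_C}\big]\le e^{\tau w(F)+\zeta L}\,E_Qe^{\ell(T)-\ell(F)}.$$

The last expectation is a product over T△F. It is at most exp(O(ηL)), because E_Q exp(−ℓ_e) = 1 and ln E_Q exp(ℓ_e) = Λ_e(2β) − 2Λ_e(β) = O(w_e).

Every C′ assigned to F satisfies

$$w(C'\triangle F)=w(C')-w(T)+w(T\triangle F)\le L-w(F)+2\eta L.$$

By (c), there are at most exp(τ(L−w(F)) + O(ηL)) such cuts. When we multiply the two bounds, the terms τw(F) cancel. Summing over F and C gives

$$EZ^2\le|\mathcal F|\,e^{(\tau+\zeta+O(\eta))L}.$$

By (b), Pr(Z > 0) ≥ (EZ)²/EZ² ≥ exp(−O(ηL/δ)). Finally, Z > 0 implies U ≥ 2bL. ∎

*Proof of Theorem 2.1, Part 2.* Let U′ = max_{C∈ℱ}(Y(C) − EY(C)). By (1), each of these sums has variance O(L). By (1) and (c),

$$EU'\le\ln\sum_{C\in\mathcal F}Ee^{Y(C)-EY(C)}=O(L).$$

By (a), U − U′ lies in a fixed interval of length 1. Apply the Klein–Rio inequality to U′/(2K). Since bL is large, there is a number u with

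$$\Pr(|U-u|\ge bL)\le2e^{-\Omega(\delta^2L)}.$$

As η/δ³ is small, this bound is smaller than the lower bound in Lemma 2.4. Hence u > bL, and so Pr(U ≤ 0) ≤ 2exp(−Ω(δ²L)). Since L ≥ κ, the theorem follows. ∎

### 2.3 The effect on the observed ML graph

This is our main result. "With high probability" means with probability tending to 1 along a sequence of instances.

**THEOREM 2.2.** *Suppose μ → ∞ and m = γm\*, where γ is bounded away from zero and may tend to infinity. For every fixed δ ∈ (0,1), with high probability,*

$$a_-((1-\delta)\gamma)\le R^-\le a_-((1+\delta)\gamma),$$

$$a_+((1+\delta)\gamma)\le R^+\le a_+((1-\delta)\gamma).$$

The hypothesis on μ is necessary. The lightest cut receives no sample with probability at least exp(−2γμ), so if μ stays bounded the conclusion fails for every fixed γ > 1.

We use the Poisson process in which edge e arrives at rate π_e. The boundary case R⁻ = 0 is not covered by Theorem 2.1, so we treat it first.

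**LEMMA 2.5.** *Suppose μ → ∞, and fix θ > 0. At time t = exp(−3θ)m\*, the process is disconnected with high probability.*

*Proof.* Otherwise, along a subsequence, it is connected with probability at least some p > 0. At time r, let W_r + 1 be the number of components, and let B_r be the total rate of edges joining different components. For r ≥ t, the variance inequality gives

$$p(EW_r)^2\le\operatorname{Var}W_r\le rEB_r=-r\,\partial_rEW_r.$$

Integrating, EW_r ≤ 1/(pθ) at r = t·exp(θ).

For y > 0 we have φ(exp(−y)) ≤ (y/2)(1 − exp(−y)). Wu's inequality therefore gives

$$\operatorname{Ent}(e^{yW_r})\le \tfrac{yr}{2}(1-e^{-y})E[e^{yW_r}B_r]=-\tfrac{yr}{2}\,\partial_rEe^{yW_r}.$$

For H(r,y) = y⁻¹ ln E exp(yW_r), this reads ∂_yH + (r/2)∂_rH ≤ 0. So H(r·exp(y/2), y) is nonincreasing in y, and it tends to EW_r as y → 0. At t′ = t·exp(3θ/2) we obtain H(t′,θ) ≤ 1/(pθ).

When W_r ≥ 1, every component has boundary rate at least μ/m\*. Thus W_r decreases at rate at least μW_r/(2m\*). Given the state at time t′, its value at time m\* is therefore dominated by Bin(W_{t′}, x), where x = exp(−μ(1−t′/m\*)/2) → 0.

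The number of cuts with no arrival, including ∅, is 2^W. So, once x ≤ θ,

$$2=E2^{W_{m^*}}\le E(1+x)^{W_{t'}}\le e^{xH(t',\theta)}\to1,$$

a contradiction. ∎

*Proof of Theorem 2.2.* Consider the Poisson process at time t, and a level a > 0 with a ≠ 1. Put

$$Y_e=(\ln a)(X_e-at\pi_e).$$

Then E[Y_e exp(Y_e)] = 0 and w_e = tφ(a)π_e. The event Y(C) > 0 says that X(C)/(tπ(C)) lies beyond a, on the side away from 1. Part 1 of Theorem 2.1 applies directly.

For Part 2, replace e by N parallel edges carrying Bernoulli variables I of mean p = tπ_e/N. Give each copy the variable (ln a)(I−q), where q = ap/(1−p+ap). These variables satisfy the hypotheses with K = |ln a|. As N → ∞ on a fixed graph, their sum converges in law to Y_e, and their total weight converges to w_e. So Part 2 applies to the Poisson variables too, with any smaller δ and with the conclusion Y(C) ≥ 0.

Take t = m and a = a_±((1−δ)γ). Then w = m\*π/(1−δ), and Part 1 gives the lower bound on R⁻ and the upper bound on R⁺. If a = 0, that lower bound is trivial.

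Next take a = a_±((1+δ)γ), so that w = m\*π/(1+δ). Part 2 gives the other two bounds, provided |ln a| is bounded. We may pass to subsequences on which γ converges in (0,∞]. The proviso can fail only for a₋, and only if lim (1+δ)γ ≤ 1. In that case Lemma 2.5 gives R⁻ = 0.

It remains to return to exactly m samples. Put

$$\rho=\gamma^{-1/2}(m^*)^{-1/4}.$$

Since m\* ≥ μ → ∞, with high probability the m samples lie between the Poisson samples at times t = m(1±ρ). At these times the level a becomes a′ = a/(1±ρ). Our levels are bounded, so φ(a) = Θ((a−1)²), and ρ = o(|a−1|). Hence tφ(a′) = (1+o(1))mφ(a). The preceding arguments therefore apply at both times, using Theorem 2.1 with δ/2. ∎

### 2.4 The effect on equal-sized clusters

**THEOREM 2.3.** *Take k clusters of size s = n/k ≥ 8. Invert each pair independently with probability ε ≤ 1/2, where εn/ln n → ∞, and sample uniformly. With high probability over the noise, μ → ∞ and*

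$$m^*=(1+o(1))\frac{n\ln n}{2q},\qquad q=\epsilon+(1-2\epsilon)\frac{s-1}{n-1}.$$

*Proof.* Let S have j ≤ n/2 nodes, of which j_i lie in cluster i. The expected number of ML edges leaving S is

$$g(S)=\epsilon j(n-j)+(1-2\epsilon)\sum_i j_i(s-j_i)\ge\epsilon jn/2.$$

By Chernoff's bound and a union bound, with high probability all these numbers are (1+o(1))g(S).

Put A = ε(n−1), B = (1−2ε)(s−1) and d = A+B = q(n−1). The n singletons have g = d, which gives the lower bound on m\*. For the upper bound it suffices to prove, for fixed δ ∈ (0,1), that

$$\sum_{1\le|S|\le n/2}n^{-(1+\delta)g(S)/d}\to0.\tag{3}$$

Put u_i = min(j_i, s−j_i), u = Σu_i and ξ = δ/4. Always g(S) ≥ ud/2. So the sets with u ≥ ξn, of which there are at most 2ⁿ, contribute o(1).

For any other set, let h be the number of whole clusters it contains. Since u + hs ≤ j ≤ n/2, and s, A ≥ 8,

$$\epsilon j(n-j)\ge\epsilon u(n-u)+\epsilon hs(n-2u-hs)\ge(1-\xi)Au+hd.$$

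Consequently,

$$\frac{g(S)}d\ge h+\sum_i u_i\Big(1-\max\Big\{\xi,\frac{u_i-1}{s-1}\Big\}\Big).$$

With this bound, the sum factors over clusters. An empty cluster contributes 1, and a whole cluster contributes $n^{-1-\delta}$. A value u_i = v ≥ 1 with (v−1)/(s−1) ≤ ξ contributes at most $2(sn^{-1-\delta/2})^v$. Any larger value has v ≥ 2 and v ≥ ξs, and contributes at most $2((e/\xi)n^{-(1+\delta)/2})^v$.

These sets therefore contribute at most $(1+O(sn^{-1-\delta/2}))^k-1=o(1)$, which proves (3). The same bounds give g(S) ≥ d/2 for every nonempty S, so μ → ∞. ∎

In the regime of [1], with ε = c ln k/k and k → ∞, connectedness thus arrives a factor of order ln k earlier than stated there. At their sample size m = c′kn ln n we have γ ∼ 2cc′ ln k, and Theorem 2.2 gives

$$R^\pm=1\pm\frac{1+o(1)}{\sqrt{cc'\ln k}}.$$

Every cut then holds almost exactly its expected number of constraints.

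## 3 Recovering two clusters

We now allow an algorithm to use both ML and CL answers in any way. Fix a connected graph of queried pairs, and let the ground truth be a uniformly random bipartition of its nodes. Edge e reports the wrong type independently with known probability ε_e ∈ [ε₀, 1/2), where ε₀ > 0 is fixed. Put

$$w_e=-\ln\big(2\sqrt{\epsilon_e(1-\epsilon_e)}\big),\qquad\kappa=\min_Cw(C),$$

and define t\* by Σ_C exp(−t\*w(C)) = 1.

**THEOREM 3.1.** *Every algorithm fails to recover the bipartition with probability at least exp(−2κ)/4. If κ → ∞ and δ ∈ (0,1) is fixed, then:*

1. *If t\* ≤ 1−δ, maximum likelihood recovers the bipartition with high probability.*
2. *If t\* ≥ 1+δ, every algorithm fails with high probability.*

*Proof.* Put y_e = ½ ln((1−ε_e)/ε_e). Let Y_e = y_e if the answer on e is wrong, and Y_e = −y_e otherwise. These variables are bounded, and they satisfy E[Y_e exp(Y_e)] = 0 and E exp(Y_e) = exp(−w_e).

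Switching the nodes of S in the true bipartition multiplies its likelihood by exp(2Y(∂S)). Maximum likelihood is optimal under the uniform prior. So Parts 1 and 2 follow from the two parts of Theorem 2.1.

For the first assertion, pair the bipartitions by switching along a minimum cut. The two answer distributions in a pair have Bhattacharyya coefficient exp(−κ). By Cauchy–Schwarz, a test between them errs with probability at least exp(−2κ)/4. ∎

This threshold is again a connectivity threshold. Keep each queried edge independently with probability 1 − 2√(ε_e(1−ε_e)). With high probability the resulting graph is connected in Case 1, by the union bound, and disconnected in Case 2, by Lemma 2.5.

## 4 Conclusion

Beyond its threshold, the collapse described in [1] is robust. Every cut receives a definite fraction of its expected number of ML constraints, and the worst fraction is the same on every instance with μ → ∞. A single number, the connectivity threshold, determines the whole curve.

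Our results are first-order statements, and we have not determined the lower-order corrections. Recovery of three or more clusters on an arbitrary graph is also left open. There the differences between clusterings no longer form a vector space, which Lemma 2.2 requires.
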